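\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{\mathcal{K}}

\title{\textbf{Hybrid Bases of Least Size for BCH-Algebras \\ with Operators and for Idempotent Varieties}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We determine the least number of quasi-identities that define a finitely axiomatizable class of algebras of finite signature in two settings. The first contains all quasivarieties of BCH-algebras with further operations that preserve $0$. The second consists of all idempotent varieties. In both the answer is $\max(1,\lambda)$, where $\lambda$ is the least number of rows of a matrix that acts injectively on the modules in the class. The matrix has one column for each operation symbol other than $0$. The minimum is attained by a hybrid basis, in which at most one axiom is not an equation. For idempotent quasivarieties the formula is exact in the locally finite case and correct to within one in general. We also prove that a finitely axiomatizable quasivariety which lies in a congruence-distributive variety, or consists of BCK-algebras with arbitrary further operations, has a single axiom exactly when it is closed under direct factors. In particular, every finitely axiomatizable quasivariety of BCH-algebras, of lattices, or of idempotent groupoids is defined by one quasi-identity.
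\end{abstract}

\section{Introduction}
How few axioms does a class of algebras need? For equations the question is classical. Higman and Neumann \cite{HN} defined groups by one law for division. Tarski and Green found the least size of an equational basis for every finitely based variety of groups or of rings, and saw that it depends on the choice of operation symbols \cite{Tarski, McNulty}. Every finitely based variety with distributive and permutable congruences is defined by one equation \cite{PQ}. On the other hand, no single equation defines semilattices \cite{Potts}, or any nontrivial proper variety of lattices \cite{McKenzie}. General lower bounds on the number of equations come from homology \cite{MM, Ikebuchi}.

The algebras of logic often fall outside this theory. BCK-algebras do not form a variety \cite{Wronski}, and hence neither do the BCH-algebras of Hu and Li \cite{HL}. Since a quasi-identity is unavoidable, Ramani and Kumar \cite{RK} kept the standard one and compressed the remaining axioms. They obtained a \emph{hybrid basis} for BCH-algebras with one equation and one quasi-identity. This suggests a general problem: once quasi-identities are admitted and may be chosen freely, what is the least number of axioms, and does a hybrid basis attain it?

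We solve this problem for finitely axiomatizable quasivarieties of BCH-algebras with operators, by which we mean further operations that preserve $0$ (Theorem~\ref{thm:bch}). The same theorem covers quasivarieties of groups, loops, and rings without a unit symbol. We also solve it for all finitely based idempotent varieties (Theorem~\ref{thm:idem}). Neither theorem assumes anything about congruence lattices. In both, the only obstruction to compression comes from the modules in the class, and the other axioms, however many there are, cost nothing. For idempotent quasivarieties a gap of one remains in a case that cannot occur under local finiteness. Theorem~\ref{thm:single} allows arbitrary operations and characterizes the existence of a single axiom in the BCK and congruence-distributive settings.

The upper bounds rest on one construction: we fuse axioms by taking the direct product of their generic counterexamples. This turns the problem into one about congruences of direct products, a subject studied by Fraser and Horn \cite{FH} and Gumm \cite{Gumm}. The lower bounds add constants to the operations of a module. For equations this device goes back to Tarski and Green \cite{McNulty}; we show that quasi-identities cannot get around it.

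\section{Background and Notation}
Throughout, the signature has $k\ge 1$ operation symbols, constants included, and algebras are nonempty. A \emph{quasi-identity} is an implication from finitely many equations (possibly none) to one equation. The letter $\K$ denotes a quasivariety defined by finitely many quasi-identities, and $q(\K)$ is the least number that suffice. A \emph{hybrid basis} is a defining set in which at most one member is not an equation.

When the signature has a constant $0$ and a binary term is fixed, we write that term as $xy$ and consider the following laws:
\begin{itemize}
    \item[\textbf{(B1)}] $xx=0$
    \item[\textbf{(B2)}] $xy=0$ and $yx=0$ implies $x=y$
    \item[\textbf{(U)}] $x0=x$
    \item[\textbf{(Z)}] $0x=0$
    \item[\textbf{(P)}] $f(0,\dots,0)=0$ for every operation symbol $f$
\end{itemize}
BCH-algebras are defined by (B1), (B2) and $(xy)z=(xz)y$, and they satisfy (U) \cite[Lemma 4]{RK}. BCK-algebras also satisfy (Z). A term $t$ is \emph{idempotent} in an algebra if $t(x,\dots,x)=x$ holds there. We call $\K$ idempotent if every operation symbol has positive arity and is idempotent in $\K$.

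An algebra $M$ is \emph{linear} if it carries an abelian group structure for which every operation is a group homomorphism $M^n\to M$. Constants then denote the zero of the group. Let $R$ be the free associative ring with $1$ on symbols $r_{f,i}$, one for each argument place of each operation symbol. Linear algebras are just left $R$-modules, with $f(x_1,\dots,x_n)=\sum_i r_{f,i}x_i$.

An $s\times\ell$ matrix over $R$ is \emph{$\K$-injective} if the map $M^\ell\to M^s$ it defines is injective for every linear $M\in\K$. Let $\lambda_\K(\ell)$ be the least $s\ge0$ for which such a matrix exists. Thus $0\le\lambda_\K(\ell)\le\ell$.

\begin{lemma}\label{lem:lambda}
Let $\ell\ge1$. If $\K$ has no nontrivial linear member, then $\lambda_\K(\ell)=0$. If it has one whose additive group is finitely generated, then $\lambda_\K(\ell)=\ell$. If $\K$ is locally finite, one of these two cases occurs.
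\end{lemma}
\begin{proof}
The first claim is immediate. For the second, compare the cardinalities of $M^\ell$ and $M^s$ if $M$ is finite, and their ranks otherwise. For the third, let $M\in\K$ be linear and $0\ne m\in M$. Each product of the $r_{f,i}$ acts on $M$ as $x\mapsto t(x,0)$ for a binary term $t$. There are only finitely many such maps, so the subalgebra $Rm$ has a finitely generated additive group.
\end{proof}

Intermediate values occur. For abelian groups with endomorphisms $a_1,a_2,b_1,b_2$ satisfying $a_ib_j=\delta_{ij}$, the row $(b_1,b_2)$ is injective, and $\lambda_\K(\ell)=1$ for all $\ell\ge1$.

For a linear algebra $M$ and a column $c=(c_f)\in M^k$, let $M_c$ be the algebra on $M$ with operations $f(\bar x)+c_f$. Let $e_f$ be the standard rows of $R^k$. Attach a row $T_t\in R^k$ to each term $t$ by
\[ T_x=0,\qquad T_{f(t_1,\dots,t_n)}=e_f+\sum_i r_{f,i}T_{t_i}. \]
By induction,
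\begin{equation}\label{eq:shift}
t^{M_c}(\bar x)=t^M(\bar x)+T_t\,c .
\end{equation}

For any algebra $A$ of the signature, $\rho(A)$ denotes the least congruence with $A/\rho(A)\in\K$. It is contained in the kernel of every homomorphism from $A$ to a member of $\K$.

\section{Proof of Axiomatic Equivalence}

\begin{theorem}\label{thm:bch}
Let $\K$ be a finitely axiomatizable quasivariety with $k$ operation symbols, one of which is a constant $0$. Suppose that $\K$ satisfies (P), and that some binary term satisfies (B1), (B2) and (U). Then
\[ q(\K)=\max(1,\lambda_\K(k-1)), \]
and $\K$ has a hybrid basis of this size.
\end{theorem}

\begin{theorem}\label{thm:idem}
Let $\K$ be a finitely axiomatizable idempotent quasivariety with $k$ operation symbols, and put $\lambda=\lambda_\K(k)$. If $\K$ is a variety, or is locally finite, or has $\lambda\in\{0,k\}$, then
\[ q(\K)=\max(1,\lambda), \]
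and $\K$ has a hybrid basis of this size. In all other cases $\lambda\le q(\K)\le\lambda+1$.
\end{theorem}

\begin{theorem}\label{thm:single}
Let $\K$ be a finitely axiomatizable quasivariety. Suppose that either
\begin{itemize}
\item[(a)] $\K$ has a constant $0$ and a binary term satisfying (B1), (B2) and (Z), or
\item[(b)] $\K$ is contained in a congruence-distributive variety.
\end{itemize}
Then $\K$ is defined by a single quasi-identity if and only if it is closed under direct factors, that is, $A\times B\in\K$ implies $A,B\in\K$.
\end{theorem}

This section constructs the bases. Section 3.1 gives the fusing construction, and Sections 3.2--3.4 apply it to the three theorems in turn. Section 4 proves the lower bounds and the necessity in Theorem~\ref{thm:single}.

\subsection{Fusing Axioms}
A small example shows what we are aiming for. Semilattices satisfy
\[ (aa)a=(xy)z \ \text{ and }\ (bb)b=(yz)x \quad\text{implies}\quad a=bb. \]
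In any model of this quasi-identity, giving all variables the same value yields $xx=x$. The quasi-identity then says $(xy)z=(yz)x$, and these two equations define semilattices \cite{Padmanabhan}. So one instance of the axiom supplies an equation, and that equation makes further instances available.

Call a finite nonempty set $E$ of equations true in $\K$ \emph{separating} if
\[ \rho(D\times B)=\rho(D)\times\rho(B) \]
for every model $B$ of $E$ and every algebra $D$. It is essential that $D$ need not satisfy $E$.

\begin{lemma}\label{lem:fuse}
If $\K$ has a separating set of $m$ equations, then it has a hybrid basis with at most $m$ axioms.
\end{lemma}
\begin{proof}
Let $E$ be the separating set, and let $u_0=v_0$ be one of its members. Let $\varphi_1,\dots,\varphi_n$ define $\K$, and let $u_i=v_i$ be the conclusion of $\varphi_i$. Let $B_0$ be the term algebra on countably many variables. For $i\ge1$, let $B_i$ be the algebra presented, in the variety defined by $E$, by these variables and the premises of $\varphi_i$. Then $(u_i,v_i)\in\rho(B_i)$ for $0\le i\le n$.

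Put $A=B_0\times\dots\times B_n$. Applying the definition $n$ times gives $\rho(A)=\prod_i\rho(B_i)$. So $\rho(A)$ identifies $u=(u_0,\dots,u_n)$ and $v=(v_0,\dots,v_n)$.

Take a variable $x_a$ for each $a\in A$, and consider all equations
\[ f(x_{a_1},\dots,x_{a_p})=x_{f(a_1,\dots,a_p)}. \]
A solution in a member of $\K$ is a homomorphism from $A$, so it satisfies $x_u=x_v$. By compactness, finitely many of the equations imply $x_u=x_v$ in $\K$. Call this quasi-identity $\varphi$.

Let $X$ be a model of $\varphi$. Any homomorphism $B_i\to X$, composed with the projection $A\to B_i$, solves the premises of $\varphi$. It therefore identifies $u_i$ and $v_i$. For $i=0$, this says that $X$ satisfies $u_0=v_0$. If $X$ also satisfies the other members of $E$, then every solution of the premises of $\varphi_i$ in $X$ extends to a homomorphism $B_i\to X$, so $X$ satisfies $\varphi_i$. Hence $\varphi$ and the other $m-1$ members of $E$ define $\K$.
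\end{proof}

From now on, given $D$ and $B$, we put $C=(D\times B)/\rho(D\times B)$ and write $[d,b]$ for the class of $(d,b)$. We call the maps $d\mapsto[d,b]$ and $b\mapsto[d,b]$ the \emph{partial maps}. Define equivalence relations on $D$ and $B$ by
\begin{align*}
d\mathrel\mu d'&\iff [d,b]=[d',b]\text{ for all }b,\\
b\mathrel\nu b'&\iff [d,b]=[d,b']\text{ for all }d,
\end{align*}
and put $\bar D=D/\mu$ and $\bar B=B/\nu$. The bracket is well defined on $\bar D\times\bar B$.

The inclusion $\rho(D\times B)\subseteq\rho(D)\times\rho(B)$ always holds. For the reverse inclusion it suffices that $\mu$ and $\nu$ be congruences with $\bar D,\bar B\in\K$. In particular, it suffices that all partial maps be homomorphisms.

\begin{lemma}\label{lem:idemterm}
If a term $t$ is idempotent in $\K$ and in $B$, then all partial maps preserve $t$.
\end{lemma}
\begin{proof}
Idempotence in $B$ gives $t([d_1,b],\dots,[d_n,b])=[t(\bar d),b]$. Taking all $d_i=d$ and using idempotence in $C$, we get $[t(d,\dots,d),b]=[d,b]$ for all $b$. Hence
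\[ t([d,b_1],\dots,[d,b_n])=[t(d,\dots,d),t(\bar b)]=[d,t(\bar b)].\qedhere \]
\end{proof}

\subsection{Case 1: BCH-Algebras with Operators}
A \emph{ground term} is a term without variables. The next lemma plays the part that Gumm's Shifting Lemma \cite{Gumm} plays in congruence-modular varieties.

\begin{lemma}\label{lem:shifting}
Suppose that $\K$ satisfies (B1) and (B2). Let $o$ be a ground term equal to $0$ in $\K$, and let $B$ satisfy $xx=o$. Then $\mu$ and $\nu$ are congruences, $\bar D$ and $\bar B$ satisfy $xx=o$, and the bracket $\bar D\times\bar B\to C$ is injective in each variable.
\end{lemma}
\begin{proof}
By (B1) and (B2), two elements of $C$ are equal exactly when both of their products are $0$. The product $[d,b][d',b]=[dd',o]$ does not depend on $b$. So if $[d,b]=[d',b]$ for one $b$, then $d\mathrel\mu d'$.

Now $[dd,o]=[d,b][d,b]=0=[o,o]$, so $dd\mathrel\mu o$. Hence $[d,b][d,b']=[o,bb']$ does not depend on $d$. So if $[d,b]=[d,b']$ for one $d$, then $b\mathrel\nu b'$.

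Finally, if $d_i\mathrel\mu d_i'$ for all $i$, then $[f(\bar d),f(b,\dots,b)]=[f(\bar d'),f(b,\dots,b)]$, and so $f(\bar d)\mathrel\mu f(\bar d')$. The same argument applies to $\nu$.
\end{proof}

For the rest of this subsection $\K$ satisfies the hypotheses of Theorem~\ref{thm:bch}. Call $M_c$ \emph{normalized} if $M\in\K$ is linear and $c_0=0$. For such algebras we drop the coordinate of the symbol $0$ from all rows and columns.

\begin{lemma}\label{lem:ground}
For every row $n\in R^{k-1}$ there is a ground term $g$ such that a normalized algebra $M_c$ satisfies $xx=g$ if and only if $nc=0$.
\end{lemma}
\begin{proof}
In a linear member of $\K$, the laws (U) and (B1) force $xy=x-y$. So in a normalized algebra $xy=x-y+zc$, where $z=T_{xy}$. Let $G$ be the set of rows $n$ for which some ground term has the value $nc$ in all normalized algebras.

The set $G$ contains $0$ and is closed under $(n,n')\mapsto n-n'+z$. Thus $G-z$ is a subgroup containing $-z$, and so $G$ is itself a subgroup. Applying $f$ to arguments all but at most one of which are $0$, we see that $e_f\in G$ and $e_f+r_{f,i}G\subseteq G$. Hence $G$ is a submodule containing every $e_f$, so $G=R^{k-1}$. Choose $g$ with value $(z+n)c$.
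\end{proof}

\begin{lemma}\label{lem:common}
In the situation of Lemma~\ref{lem:shifting}, some normalized algebra embeds in both $\bar D$ and $\bar B$.
\end{lemma}
\begin{proof}
By (P), the pairs with $[d,b]=0$ form a subalgebra of $\bar D\times\bar B$. By Lemma~\ref{lem:shifting}, it is the graph of an isomorphism between a subalgebra of $\bar D$ and a subalgebra of $\bar B$. Identify these two algebras and call the result $S$. The bracket restricts to a homomorphism $S\times S\to C$ with $[a,a]=0$.

The map $j(a)=[a,o]$ is injective. Using (U) in $C$, we find
\[ [a,b]=[a,b][b,b]=[ab,o]=j(ab)=j(a)j(b). \]
So $M=j(S)$ is the image of $S\times S$, and $M\in\K$. For a term $t$, let $\tilde t$ be the operation $t^S$ transported to $M$ by $j$. Since the bracket is a homomorphism,
\begin{equation}\label{eq:transport}
t^M(x_1y_1,\dots,x_ny_n)=\tilde t(\bar x)\,\tilde t(\bar y).
\end{equation}
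Since $j$ preserves the product, the case $t=xy$ is the medial law
\[ (x_1y_1)(x_2y_2)=(x_1x_2)(y_1y_2). \]

It follows in the usual way that the product is a subtraction. Indeed, $0(0y)=(yy)(0y)=(y0)(yy)=y$, so $x+y:=x(0y)$ has the two-sided neutral element $0$. The medial law gives $0(xy)=(0x)(0y)$, and then $(x+y)+(z+w)=(x+z)+(y+w)$. Hence $+$ is commutative and associative. Also $x+0y=xy$, so $0y$ is the inverse of $y$ and $xy=x-y$.

Now (\ref{eq:transport}) reads $f^M(\bar x-\bar y)=\tilde f(\bar x)-\tilde f(\bar y)$. Putting $\bar y=\bar0$ gives $\tilde f=f^M+c_f$ with $c_f=\tilde f(\bar 0)$, and then $f^M$ preserves subtraction. Thus $M$ is linear and $S\cong M_c$. The translation $x\mapsto x-c_0$ carries $M_c$ onto a normalized algebra.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:bch}]
Let $m=\max(1,\lambda_\K(k-1))$, and take a $\K$-injective $m\times(k-1)$ matrix. Lemma~\ref{lem:ground} turns its rows into equations
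\[ E=\{xx=g_1,\ \dots,\ xx=g_m\}. \]
These hold in $\K$ by (B1) and (P). A normalized algebra $M_c$ satisfies them only if $c=0$.

Let $B$ satisfy $E$ and let $D$ be arbitrary. Apply Lemmas~\ref{lem:shifting} and~\ref{lem:common} with $o=g_1$. The resulting algebra $M_c$ embeds in a homomorphic image of $B$, so it satisfies $E$, and $c=0$. Therefore $\{0\}$ is a subalgebra of both $\bar D$ and $\bar B$. The maps $d\mapsto[d,0]$ and $b\mapsto[0,b]$ then embed $\bar D$ and $\bar B$ in $C$, so both lie in $\K$. Hence $E$ is separating, and Lemma~\ref{lem:fuse} applies.
\end{proof}

\subsection{Case 2: Idempotent Algebras}
In this subsection $\K$ is idempotent and $\lambda=\lambda_\K(k)$. Write $\alpha_f(x)=f(x,\dots,x)$, and list these terms as $\alpha_1,\dots,\alpha_k$. Juxtaposition of unary terms or maps denotes composition. Every unary term equals $x$ in $\K$.

By Lemma~\ref{lem:idemterm}, the $k$ equations $\alpha_f(x)=x$ form a separating set. This gives the upper bound when $\lambda=k$, so \emph{we assume $\lambda<k$} from here on. The first lemma is a form, for quasivarieties, of an observation of Taylor \cite{Taylor}.

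\begin{lemma}\label{lem:group}
Suppose that $U\in\K$ carries a group structure for which every operation is a group homomorphism $U^n\to U$. Then the group is abelian, so $U$ is linear.
\end{lemma}
\begin{proof}
Put $f_i(x)=f(1,\dots,x,\dots,1)$, with $x$ in place $i$. These are group endomorphisms. The images of $f_i$ and $f_j$ commute elementwise for $i\ne j$, and we have $f(\bar x)=\prod_if_i(x_i)$ and $x=\prod_if_i(x)$. Writing $\langle a,b\rangle$ for the group commutator, we get
\[ f_i\langle a,b\rangle=\langle f_ia,f_ib\rangle=\langle f_ia,b\rangle=\langle a,f_ib\rangle. \]
So for any symbols $f,g$ we have $f_ig_j\langle a,b\rangle=\langle f_ia,g_jb\rangle=g_jf_i\langle a,b\rangle$. Thus the maps $f_i$ preserve the set of commutators and commute with each other on it. On this set $f_if_i=f_i$, and $f_if_j$ is trivial for $i\ne j$.

Suppose that $z\ne1$ is a commutator. For each $f$ in turn, choose $i(f)$ with $f_{i(f)}z\ne1$, and replace $z$ by this element. At the end $z\ne1$, and for every $f$ we have $f_{i(f)}z=z$ and $f_jz=1$ for $j\neq i(f)$. So $\{1,z\}$ is a subalgebra whose operations are projections. Such an algebra is linear over the group of order two. Lemma~\ref{lem:lambda} gives $\lambda=k$, a contradiction.
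\end{proof}

\begin{lemma}\label{lem:adjoint}
Let $E$ be a finite set of equations $\gamma(x)=\gamma'(x)$ between unary terms, whose rows $T_\gamma-T_{\gamma'}$ form a $\K$-injective matrix. Suppose that one of them has the form
\begin{equation}\label{eq:pal}
\alpha_1\cdots\alpha_k\,\beta\,\alpha_k\cdots\alpha_1(x)=x
\end{equation}
for a unary term $\beta$. Then $E$ is separating.
\end{lemma}
\begin{proof}
Let $B$ satisfy $E$ and let $D$ be arbitrary. By (\ref{eq:pal}), $\alpha_1$ is both surjective and injective on $B$. The word between its two occurrences is therefore a permutation. Repeating the argument shows that every letter of (\ref{eq:pal}) is a permutation of $B$. Rotating the word shows that the inverse of $\alpha_f$ on $B$ is given by a unary term $\alpha_f^-$.

Put $f^\circ(\bar x)=\alpha_f^-(f(\bar x))$. This term is idempotent in $B$ and equals $f$ in $\K$. By Lemma~\ref{lem:idemterm}, the partial maps preserve every $f^\circ$. Regard $\bar B$ as an algebra in which the symbol $f$ is interpreted by $f^\circ$. It embeds in $C^D$, so it lies in $\K$.

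Let $A$ be the set of maps $\gamma:\bar B\to\bar B$ that have an \emph{adjoint}, meaning a map $\sigma:D\to D$ with
\[ [d,\gamma b]=[\sigma d,b]\quad\text{for all }d,b. \]
This is a monoid under composition. Let $\gamma_1,\dots,\gamma_n\in A$ have adjoints $\sigma_1,\dots,\sigma_n$. Then
\begin{align*}
[d,f^\circ(\gamma_1b_1,\dots,\gamma_nb_n)]
&=f^\circ([\sigma_1d,b_1],\dots,[\sigma_nd,b_n])\\
&=[f^\circ(\sigma_1d,\dots,\sigma_nd),\,f^\circ(b_1,\dots,b_n)].
\end{align*}
Taking all $b_i$ equal shows that the pointwise combination $\gamma=f^\circ(\gamma_1,\dots,\gamma_n)$ has the adjoint $f^\circ(\sigma_1,\dots,\sigma_n)$. For general $b_i$, the display then gives $f^\circ(\gamma_1b_1,\dots,\gamma_nb_n)=\gamma(f^\circ(\bar b))$. Hence $A$ is a subalgebra of a power of $\bar B$, and in $A$ we have
\[ f^\circ(\gamma_1\delta_1,\dots,\gamma_n\delta_n)=f^\circ(\gamma_1,\dots,\gamma_n)\,f^\circ(\delta_1,\dots,\delta_n). \]
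If the $\gamma_i$ are units of $A$, it follows that $f^\circ(\gamma_1,\dots,\gamma_n)$ has the inverse $f^\circ(\gamma_1^{-1},\dots,\gamma_n^{-1})$. So the group of units $U$ is a subalgebra of $A$, and $U\in\K$. By Lemma~\ref{lem:group}, $U$ is linear. We write it additively, with the identity map as zero.

Unary terms act trivially on $C$. Applying $\alpha_f^-$ to $[d,\alpha_fb]$ and $\alpha_f$ to $[d,\alpha_f^-b]$ gives
\begin{equation}\label{eq:adj}
[d,\alpha_fb]=[\alpha_f^-d,b],\qquad [d,\alpha_f^-b]=[\alpha_fd,b].
\end{equation}
So $\alpha_f$ and $\alpha_f^-$ preserve $\nu$, and $\alpha_f$ induces an element $c_f\in U$. Since $f=\alpha_ff^\circ$ in $B$, induction shows that every unary term $\gamma$, evaluated in $B$, induces the element $T_\gamma c\in U$. As $B$ satisfies $E$, the $\K$-injective matrix annihilates $c$. Hence $c=0$.

Thus $[d,\alpha_fb]=[d,\alpha_f^-b]=[d,b]$, and (\ref{eq:adj}) also gives $[\alpha_f^-d,b]=[d,b]$. In either coordinate of a bracket we may therefore replace $f^\circ$ by the original operation $f$. So all partial maps are homomorphisms.
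\end{proof}

It remains to realize a given matrix by unary terms. Let $\bar R$ be the quotient of $R$ by the ideal of elements that annihilate every linear member of $\K$. Whether a matrix is $\K$-injective depends only on its image over $\bar R$. By idempotence, $\sum_ir_{f,i}=1$ in $\bar R$ for each $f$. Let $P\subseteq\bar R^k$ be the set of images of the rows $T_\gamma$ of unary terms.

\begin{lemma}\label{lem:cone}
We have $P-P=\bar R^k$. If $\K$ is a variety, then $P=\bar R^k$.
\end{lemma}
\begin{proof}
For linear $M\in\K$, a unary term $\gamma$ acts on $M_c$ as translation by $T_\gamma c$. Hence $T_{\gamma\gamma'}=T_\gamma+T_{\gamma'}$ over $\bar R$, and $P$ is an additive monoid. Also $e_f+r_{f,i}P\subseteq P$. So $P-P$ is a submodule containing every $e_f$, which proves the first claim.

Let $\K$ be a variety. Let $R_+\subseteq\bar R$ consist of all finite sums of products of the $r_{f,i}$, including $0$ and $1$. We claim that $-1\in R_+$. The proof is the classical one for Archimedean preordered rings (compare \cite{Krivine}).

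Suppose that $-1\notin R_+$, and preorder $\bar R$ with positive cone $R_+$. For each generator $r$ we have $1-r\in R_+$. From $1-rw=(1-r)+r(1-w)$ we get $0\le w\le1$ for every product $w$ of generators. So every element of $\bar R$ lies between $-n$ and $n$ for some integer $n$. Modulo $R_+\cap-R_+$, the additive group is therefore a nonzero partially ordered abelian group with order unit $1$. Every such group has a \emph{state}, that is, an order-preserving additive map to $\mathbb R$ sending $1$ to $1$ \cite[Chapter 4]{Goodearl}.

The states form a compact convex subset of $\mathbb R^{\bar R}$, so there is an extreme state $\chi$. For a generator $r$, the formula $\chi(a)=\chi(ra)+\chi((1-r)a)$ writes $\chi$ as a sum of two order-preserving additive maps. Such a map is zero if it vanishes at $1$, and is otherwise a positive multiple of a state. By extremality, $\chi(ra)=\chi(r)\chi(a)$ for all $a$. Hence $\chi$ is a ring homomorphism, and it makes $\mathbb R$ an $\bar R$-module.

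The module $\bar R$ embeds in a product of linear members of $\K$. Since $\K$ is a variety, it contains all $\bar R$-modules, among them $\mathbb R$. An injective real matrix with $k$ columns has at least $k$ rows. This contradicts $\lambda<k$ and proves the claim.

Write $-1=w_1+\dots+w_h$, where the $w_j$ are products of generators. Induction on length gives $p_j\in P$ with $p_j+w_jP\subseteq P$. With $p_*=\sum_jp_j$, we get $p_*-p\in P$ for every $p\in P$. Replacing $p$ by $p+p_*$ gives $-p\in P$. Thus $P=P-P$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:idem}]
The case $\lambda=k$ was settled above. If $\lambda<k$, take a $\K$-injective matrix with rows $n_1,\dots,n_\lambda$. By Lemma~\ref{lem:cone}, each $n_j$ is, over $\bar R$, the row of an equation between unary terms. Add (\ref{eq:pal}) with $\beta(x)=x$. Lemmas~\ref{lem:adjoint} and~\ref{lem:fuse} give a hybrid basis with at most $\lambda+1$ axioms. This settles the case $\lambda=0$ and hence, by Lemma~\ref{lem:lambda}, the locally finite case.

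Finally, let $\K$ be a variety with $0<\lambda<k$. By Lemma~\ref{lem:cone}, we can choose $\beta$ with $T_\beta=n_1-2\sum_fe_f$ over $\bar R$. Then (\ref{eq:pal}) itself has the row $n_1$, so $\lambda$ equations suffice.
\end{proof}

\subsection{Case 3: Arbitrary Operations}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:single}]
In each case we find one equation such that, for every model $B$ of it and every $D$, the congruence $\rho(D\times B)$ is a product of two congruences. The two quotients are then direct factors of $C$, so they lie in $\K$. Hence the equation is separating, and Lemma~\ref{lem:fuse} gives a single axiom.

(a) Take the equation $xx=0$, and apply Lemma~\ref{lem:shifting} with $o=0$. We work in $\bar D$ and $\bar B$. By (Z) in $C$, we have $[0,0b]=[0,0][0,b]=[0,0]$, so $0b=0$ in $\bar B$. Suppose that $[d,b]=0$. Then
\[ [d,0]\,0=[d,0][d,b]=[dd,0b]=0. \]
Also $0\,[d,0]=0$ by (Z). So (B2) gives $[d,0]=0$, and hence $d=0$.

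Now let $[d,b]=[d',b']$. Then $[dd',bb']=[d'd,b'b]=0$, so $dd'=d'd=0$. Both products of $[d,b]$ and $[d',b]$ are therefore $0$. This gives $d=d'$, and then $b=b'$. Thus $\rho(D\times B)=\mu\times\nu$.

(b) By J\'onsson's theorem \cite{Jonsson}, $\K$ has finitely many idempotent ternary terms $j_i$ satisfying equations that force every algebra obeying them to have a distributive congruence lattice. For idempotent terms $s$ and $s'$, the term
\[ s(s'(x_{11},\dots,x_{1p}),\dots,s'(x_{n1},\dots,x_{np})) \]
is idempotent, and in $\K$ it yields both $s$ and $s'$ by identifying variables. By iterating this, we may assume that all $j_i$ are obtained from one idempotent term $t$ by substituting variables for variables.

Take the equation $t(x,\dots,x)=x$. If $B$ satisfies it, then by Lemma~\ref{lem:idemterm} the partial maps preserve every $j_i$. With respect to the operations $j_i$ alone, $\bar D$ and $\bar B$ embed in powers of $C$. So $\bar D\times\bar B$, with these operations, has a distributive congruence lattice. Let $\theta$ be the kernel of the bracket on it, and let $\eta_1,\eta_2$ be the kernels of the projections. As in \cite{FH}, the equality $\theta=(\theta\vee\eta_1)\wedge(\theta\vee\eta_2)$ shows that $\theta$ is a product of two equivalence relations. The same then holds for $\rho(D\times B)$. Since $\rho(D\times B)$ is a congruence in the full signature, so are its two factors.
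\end{proof}

\section{Proof of Strict Minimality}
The lower bound applies to all bases of quasi-identities, hybrid or not.

\begin{lemma}\label{lem:lower}
Let $I$ be a set of $\ell$ operation symbols, and consider only columns $c$ with $c_f=0$ for $f\notin I$. Suppose that, for linear $M\in\K$, we have $M_c\in\K$ only when $c=0$. Then $q(\K)\ge\lambda_\K(\ell)$.
\end{lemma}
\begin{proof}
Let $\Phi$ be a finite basis of $\K$. We construct rows $n_1,\dots,n_j\in R^\ell$ and distinct axioms $\varphi_1,\dots,\varphi_j\in\Phi$ with the following property:
\begin{quote}
if $M\in\K$ is linear and $n_1c=\dots=n_jc=0$, then $M_c$ satisfies $\varphi_1,\dots,\varphi_j$.
\end{quote}
We start with $j=0$, and show that the construction continues unless the rows form a $\K$-injective matrix. Since it must stop with $j\le|\Phi|$, this proves the lemma.

Consider all pairs $(M,c)$ as in the displayed property. Let $W$ be the quotient of $R^\ell$ by the intersection of the kernels of the maps $n\mapsto nc$. Let $w\in W^\ell$ be the column of images of the standard basis. The module $W$ embeds in a product of linear members of $\K$, so $W\in\K$. We have $n_1w=\dots=n_jw=0$, and for each pair $(M,c)$ there is a module homomorphism $W\to M$ sending $w$ to $c$.

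If the rows do not form a $\K$-injective matrix, then $w\ne0$, so $W_w\notin\K$. Some $\varphi_{j+1}\in\Phi$ fails in $W_w$, and it differs from $\varphi_1,\dots,\varphi_j$. Let $u=v$ be its conclusion, and let $\bar a$ solve its premises in $W_w$. Since the entries of $w$ generate $W$, there is a row $n_{j+1}$ with
\[ u^{W_w}(\bar a)-v^{W_w}(\bar a)=n_{j+1}w. \]

Let $(M,c)$ be a pair that also satisfies $n_{j+1}c=0$. The image $\bar b$ of $\bar a$ satisfies both the premises and the conclusion of $\varphi_{j+1}$ in $M_c$. Let $\bar b'$ be any solution of the premises in $M_c$. By (\ref{eq:shift}), $\bar b'-\bar b$ solves the premises in $M$. As $M\in\K$, it satisfies the conclusion in $M$. By (\ref{eq:shift}) again, $\bar b'$ satisfies the conclusion in $M_c$. So $M_c$ satisfies $\varphi_{j+1}$.
\end{proof}

\begin{proof}[Completion of the proofs of Theorems~\ref{thm:bch} and~\ref{thm:idem}]
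In Theorem~\ref{thm:bch}, let $I$ consist of all symbols except $0$. Then (P) holds in $M_c$ only if $c=0$. In Theorem~\ref{thm:idem}, let $I$ consist of all symbols. Then $M_c$ is idempotent only if $c=0$. So Lemma~\ref{lem:lower} applies in both cases. Also $q(\K)\ge1$, since $\K$ is not the class of all algebras.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:single}]
The term algebra on countably many variables is not in $\K$. In case (a), it could satisfy (B1) only if the term $xy$ were the symbol $0$, and then it would violate (B2). In case (b), it generates the variety of all algebras, which is not congruence-distributive.

So a single axiom $\varphi$ for $\K$ fails in the term algebra. Its premises have a solution there, and hence in every algebra $A$. If $\varphi$ fails in $B$, pairing a counterexample with a solution in $A$ shows that it fails in $A\times B$. Thus $\K$ is closed under direct factors.
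\end{proof}

\begin{corollary}
Each of the following is defined by a single quasi-identity:
\begin{enumerate}
\item every finitely axiomatizable quasivariety of BCH-algebras;
\item every finitely axiomatizable idempotent quasivariety with one operation symbol;
\item every finitely axiomatizable quasivariety contained in an idempotent congruence meet-semidistributive variety, in particular every such quasivariety of lattices;
\item every finitely based congruence-distributive variety.
\end{enumerate}
\end{corollary}
\begin{proof}
The first two follow from Theorems~\ref{thm:bch} and~\ref{thm:idem}, since $\lambda_\K(1)\in\{0,1\}$. For the third, let $M$ be a nontrivial linear algebra. The kernels of the three homomorphisms $M^2\to M$ given by $x$, $y$ and $x-y$ violate meet-semidistributivity. So $\lambda_\K(k)=0$. The fourth follows from Theorem~\ref{thm:single}.
\end{proof}

Larger values are just as easy to read off from Lemma~\ref{lem:lambda}. Pseudo-BCI algebras \cite{DJ} have two binary operations and the constant $0$, and they include the group of order two. They need exactly two axioms, so for them one equation and one quasi-identity is best possible. Every nontrivial finitely axiomatizable quasivariety of groups, in the signature of product, inverse and identity, also needs exactly two. Idempotent quasigroups, with product and both divisions, need exactly three, since they include $\mathbb Z/3$ with all three operations equal to $-x-y$.

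Some hypothesis is needed for the formula, and (P) alone is not enough. Let $\K$ be the variety of meet-semilattices with least element $0$ and unary operations $g_1,\dots,g_n$ satisfying $g_i(x)=0$. It has no nontrivial linear member, yet $q(\K)\ge n/2$. To see this, let $B_i\notin\K$ be the two-element semilattice with $g_i(x)=x$ and all other $g_j$ equal to $0$. In a product of three distinct $B_i$, collapsing the elements with at most one nonzero coordinate gives a quotient in $\K$. This identifies no two elements that differ in all three coordinates. Hence no quasi-identity of $\K$ fails in three of the $B_i$.

\section{Conclusion}
For finitely axiomatizable quasivarieties of BCH-algebras with $0$-preserving operations, and for finitely based idempotent varieties, a hybrid basis is always as small as any basis of quasi-identities. Its size is determined by the number of operation symbols and by the linear members of the class.

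Two questions remain. The first is whether the value $\lambda+1$ in Theorem~\ref{thm:idem} ever occurs with $\lambda>0$. An example would have $0<\lambda<k$, and would be neither a variety nor locally finite. The second concerns length. Lemma~\ref{lem:fuse} uses compactness and says nothing about the number of symbols in the fused axiom. Finding the shortest such axioms for particular classes is a natural task for the automated methods of \cite{RK}.

\section{Data and Code Availability}
The proofs use no machine computation, so there are no accompanying data or scripts.

\end{document}
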